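# THE SIMULATION BUDGET FOR LEARNING THE CORRELATION LENGTH OF A LATTICE GAUSSIAN MARKOV RANDOM FIELD: CRITICAL DIMENSION SIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In discrete optimization via simulation, the hyperparameters of a Gaussian Markov random field (GMRF) must be learned from noisy evaluations of a single response surface. For the nearest-neighbor GMRF with correlation length at most a given $\xi$, we determine up to constants how many simulations are needed to estimate its mass and edge weights to relative accuracy $\epsilon$. We fix the dimension $d$, and assume edge weights bounded above and below and independent simulation errors with bounded variances. The optimal budget is $\epsilon^{-2}$ times $1,\ \log\xi,\ \xi,\ \xi^2,\ \xi^3,\ \xi^4/\log\xi$ for $d=1,\dots,6$, and $\epsilon^{-2}\xi^4$ for $d\ge7$. Designs fixed in advance cost an extra factor $\log\xi$ in dimensions two and six, and only a constant factor otherwise. The lower bounds hold on every subset of the lattice. Moment estimators attain them when the solution space contains a cube whose side is a sufficiently large power of $\xi/\epsilon$.

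## 1 INTRODUCTION

Many algorithms for discrete optimization via simulation (DOvS) treat the unknown objective as a draw from a Gaussian process, and use its conditional distribution to decide where to simulate and when to stop. Salemi et al. (2019) take this process to be a GMRF on the integer lattice. The hyperparameters of the GMRF are fitted from simulation outputs, so the fit competes with the search for the same budget.

Song and Dong (2018) seek a fit that needs few simulations and whose computation does not grow with the number $n$ of feasible solutions. Their generalized method of moments (GMM) estimators, full-GMM and slim-GMM, simulate small clusters of neighboring solutions. They prove consistency under stationarity and an assumed identification condition. Their two-dimensional experiments favor clusters over maximum likelihood on a space-filling design at small budgets, and the reverse at a larger budget. They do not determine how many simulations are needed or where these should be placed. Both questions are hardest near the boundary of the parameter space, which is the only place where the model has a long correlation length.

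Estimation from a completely observed lattice is classical (Besag 1977, Guyon 1982). In spatial statistics, Zhu and Stein (2005) and Zimmerman (2006) optimize designs for covariance estimation numerically, and Bachoc (2014) analyzes perturbed grids with the parameter held fixed. For a Matérn field on a bounded domain, the range cannot be estimated consistently when $d\le3$ (Zhang 2004) but can when $d>4$ (Anderes 2010). The closest work that we know is Castruccio (2026), who bounds the Fisher information of every fixed design in a bounded domain and gives conditions for the efficiency of maximum likelihood. That theory concerns continuous fields with integrable spectral densities, which excludes the scaling limit of the GMRF for $d\ge2$. Its critical dimension for the range is four. In DOvS the experimenter pays per simulation, may move through a very large region, and may react to earlier outputs. *Our goal is to find the smallest budget with which any such experimenter can learn the GMRF, as a function of its correlation length.*

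We solve this problem up to constants in every fixed dimension, under the assumptions stated in the abstract (Theorem 1). The answer is governed by the threefold convolution of the covariance function, the analogue of the triangle diagram of percolation theory (Aizenman and Newman 1984). As a result the critical dimension is six.

A heuristic explains this for $d\ge3$. About $L^{d-2}$ simulations reveal the average of the field over a cube of side $L\le\xi$. The correlation length affects the variance of this average by a relative amount $(L/\xi)^2$. Detecting the effect at scale $L$ therefore costs $\xi^4L^{d-6}$ simulations. Widely spread points are best below dimension six and small clusters are best above it. In dimension six all scales tie. We show that a sequential design can then use many scales at once, while a fixed design cannot.

Section 2 gives the model and the main result. Section 3 constructs the estimators, and Section 4 proves that their budgets are optimal. Section 5 draws the consequences for large solution spaces and for cluster designs.

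## 2 PARAMETERIZATION AND SIMULATION BUDGET

### 2.1 Model and Main Result

Let $\mathscr X\subseteq\mathbb Z^d$ be the set of feasible solutions, which we also call sites. In Song and Dong (2018), the precision matrix has diagonal entries $\theta_0$ and entries $-\theta_0\theta_\ell$ between neighbors in direction $\mathbf e_\ell$. It is thus the principal submatrix $\mathbf Q_{\mathscr X}$ of

$$\mathbf Q=\kappa\mathbf I+\sum_{\ell=1}^dc_\ell\Delta_\ell,\qquad c_\ell=\theta_0\theta_\ell,\qquad\kappa=\theta_0\Big(1-2\sum_{\ell=1}^d\theta_\ell\Big),\tag{1}$$

where $\Delta_\ell f(x)=2f(x)-f(x+\mathbf e_\ell)-f(x-\mathbf e_\ell)$. We call $c=(c_1,\dots,c_d)$ the edge weights and $\kappa$ the mass. The correlation length is of order $\kappa^{-1/2}$.

Fix $A\ge1$. The response surface is one draw $\mathbb Y\sim\mathrm N(\beta\mathbf 1,\mathbf Q_{\mathscr X}^{-1})$, where $\beta\in\mathbb R$ and

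$$\psi=(\kappa,c)\in\Psi(\xi)=[\xi^{-2},1]\times[1/A,A]^d$$

are unknown. A simulation at $x$ returns $\mathbb Y(x)$ plus an error. The errors are independent of each other and of $\mathbb Y$, with mean zero and variance at most $A$. Their distributions are unknown and may depend on $x$.

A procedure with budget $N$ runs at most $N$ simulations. It knows $\mathscr X$, $A$ and $\xi$, may randomize, and may choose each site using earlier outputs. Its design is *fixed* if all sites are chosen before any output is seen. It is *$\epsilon$-accurate* if, for every $\psi\in\Psi(\xi)$, every $\beta$ and all admissible errors, it estimates all coordinates of $\psi$ to relative error $\epsilon$ with probability at least $2/3$. On that event the fitted matrix satisfies

$$(1-\epsilon)\mathbf Q_{\mathscr X}\preceq\widehat{\mathbf Q}_{\mathscr X}\preceq(1+\epsilon)\mathbf Q_{\mathscr X}.\tag{2}$$

Hence the fitted conditional variances, given any set of responses, are all correct up to a factor $1+O(\epsilon)$.

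Table 1: Orders of the optimal budget, omitting the factor $\epsilon^{-2}$.

| | $d=1$ | $d=2$ | $d=3,4,5$ | $d=6$ | $d\ge7$ |
|---|---|---|---|---|---|
| All designs, $b_d(\xi)$ | $1$ | $\log\xi$ | $\xi^{d-2}$ | $\xi^4/\log\xi$ | $\xi^4$ |
| Fixed designs, $\bar b_d(\xi)$ | $1$ | $\log^2\xi$ | $\xi^{d-2}$ | $\xi^4$ | $\xi^4$ |

**Theorem 1** *For each $d$ and $A$ there is a constant $C$ such that the following hold for all $\xi\ge2$ and $0<\epsilon\le1/4$.*

*(i) On any $\mathscr X\subseteq\mathbb Z^d$, every $\epsilon$-accurate procedure has budget at least $b_d(\xi)/(C\epsilon^2)$. If its design is fixed, the budget is at least $\bar b_d(\xi)/(C\epsilon^2)$.*

*(ii) If $\mathscr X$ contains a cube of side at least $(\xi/\epsilon)^C$, there is an $\epsilon$-accurate procedure with budget at most $Cb_d(\xi)/\epsilon^2$. There is also one with a fixed design and budget at most $C\bar b_d(\xi)/\epsilon^2$.*

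Below, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $A$, and may change from line to line.

### 2.2 Random Walk Estimates

We use the standard random walk representation of the field (Sznitman 2012). Let $X_t$ be the walk that jumps by each of $\pm\mathbf e_\ell$ at rate $c_\ell$, and let $p_t(x)$ be its transition function from the origin. Write $G=\mathbf Q^{-1}$. Its operator powers have kernels

$$G^j(x)=\frac1{(j-1)!}\int_0^\infty t^{j-1}e^{-\kappa t}p_t(x)\,dt.\tag{3}$$

The factor $e^{-\kappa t}$ corresponds to killing the walk at rate $\kappa$. For $\mathbf Q_{\mathscr X}^{-1}$ the walk is also killed on leaving $\mathscr X$. We have $p_t(x)\le p_t(0)$ and

$$\begin{gathered}p_t(x)+\sqrt{1+t}\,|p_t(x+\mathbf e_\ell)-p_t(x)|\lesssim(1+t)^{-d/2}\Big(1+\frac{|x|^2}{1+t}\Big)^{-3},\\p_t(x)\gtrsim(1+t)^{-d/2}\quad\text{if }|x|^2\le dt.\end{gathered}\tag{4}$$

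The upper bound follows by integrating the Fourier formula for $p_t$ by parts. The lower bound follows from the local central limit theorem (Lawler and Limic 2010, Chapter 2). Both are uniform in $c$, since $p_t$ is a product of one-dimensional kernels at times $c_\ell t$.

At $\kappa=\xi^{-2}$, these bounds give $G(0)\asymp\xi,\ \log\xi,\ 1$ for $d=1$, $d=2$, $d\ge3$, respectively. Likewise the triangle diagram satisfies $G^3(0)\asymp\xi^{6-d},\ \log\xi,\ 1$ for $d<6$, $d=6$, $d>6$. The first row of Table 1 is therefore the single formula

$$b_d(\xi)\asymp\frac{G(0)}{\kappa^2G^3(0)}\qquad\text{for }\xi^{-2}\le\kappa\le2\xi^{-2}.\tag{5}$$

For $d=6$, $K=G^2$ and $x\ne0$, they also give

$$\begin{gathered}G(x)\lesssim|x|^{-4},\qquad K(0)\lesssim1,\qquad K(x)\lesssim|x|^{-2},\\|K(x+\mathbf e_\ell)-K(x)|\lesssim|x|^{-3},\qquad K(x)\gtrsim|x|^{-2}\ \text{ if }\kappa|x|^2\le2.\end{gathered}\tag{6}$$

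### 2.3 Sequential Sampling

Let $x_1,\dots,x_N$ be distinct sites chosen one after another. Let $\mathscr F_{t-1}$ be generated by $\mathbb Y(x_1),\dots,\mathbb Y(x_{t-1})$ and by the errors and random numbers used before $x_t$ is first simulated. Then $x_t$ is $\mathscr F_{t-1}$-measurable, and given $\mathscr F_{t-1}$ the field has the same conditional law as if the sites had been fixed.

Let $g_t(y)$ be the conditional covariance of $\mathbb Y(y)$ and $\mathbb Y(x_t)$, and put $v_t=g_t(x_t)$. Then

$$\mathbb Y(x_t)-\beta=m_t+\sqrt{v_t}\,Z_t,\qquad m_t=\sum_{s<t}\lambda_{ts}(\mathbb Y(x_s)-\beta),\tag{7}$$

where $Z_t$ is standard normal and independent of $\mathscr F_{t-1}$. With $f_t=g_t/\sqrt{v_t}$, the conditional mean of $\mathbb Y-\beta$ given $\mathscr F_t$ is $\mu_t=\sum_{i\le t}Z_if_i$.

The kriging weight $\lambda_{ts}$ is the probability that the killed walk from $x_t$ first enters $\{x_1,\dots,x_{t-1}\}$ at $x_s$. Similarly, $g_t(y)/v_t$ is the probability that the killed walk from $y$ reaches $x_t$ before this set. The probability of ever reaching $x$ from $y$ is at most $G(x-y)/G(0)$. Hence $v_t\le G(0)$, $\sum_s\lambda_{ts}\le1$, and

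$$0\le\lambda_{ts}\le\frac{G(x_t-x_s)}{G(0)},\qquad0\le f_t(y)\le\frac{G(y-x_t)}{\sqrt{G(0)}}.\tag{8}$$

The following lemma controls the sensitivity of every sequential design to the hyperparameters.

**Lemma 1.** *Let a dot denote the derivative in one coordinate of $\psi$, with the sites and responses held fixed. Each of $\sum_t\mathrm E[\dot m_t^2/v_t]$ and $\sum_t\mathrm E[\dot v_t^2/v_t^2]$ is at most $NG^3(0)/G(0)$ if the coordinate is $\kappa$, and at most $N/c_\ell^2$ if it is $c_\ell$.*

*Proof.* Write $Q=\mathbf Q_{\mathscr X}$. The function $g_t$ vanishes at the earlier sites, and elsewhere $Qg_t$ is the indicator of $x_t$. So $f_1,\dots,f_N$ are orthonormal for the inner product $\langle\cdot,Q\,\cdot\rangle$. The function $\mu_{t-1}$ has prescribed values at the earlier sites and satisfies $Q\mu_{t-1}=0$ elsewhere. Differentiating these equations gives

$$\dot m_t=-\langle g_t,\dot Q\mu_{t-1}\rangle,\qquad\dot v_t=-\langle g_t,\dot Qg_t\rangle.\tag{9}$$

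Because $f_t$ is $\mathscr F_{t-1}$-measurable and $\mu_t$ is a martingale,

$$\dot m_t/\sqrt{v_t}=-\mathrm E\big[\langle f_t,\dot Q\mu_N\rangle\,\big|\,\mathscr F_{t-1}\big].$$

Jensen's inequality, Bessel's inequality and the orthogonality of martingale increments give, in turn,

$$\sum_t\mathrm E\frac{\dot m_t^2}{v_t}\le\mathrm E\sum_t\langle f_t,\dot Q\mu_N\rangle^2\le\mathrm E\langle\dot Q\mu_N,Q^{-1}\dot Q\mu_N\rangle=\sum_t\mathrm E\langle\dot Qf_t,Q^{-1}\dot Qf_t\rangle.$$

By the Cauchy–Schwarz inequality, $\dot v_t^2/v_t^2=\langle f_t,\dot Qf_t\rangle^2$ is also at most $\langle\dot Qf_t,Q^{-1}\dot Qf_t\rangle$.

For $\kappa$ we have $\dot Q=\mathbf I$. Since $0\le Q^{-1}\le G$ entrywise, (8) gives $\langle f_t,Q^{-1}f_t\rangle\le G^3(0)/G(0)$. For $c_\ell$ we have $0\preceq\dot Q\preceq Q/c_\ell$, so each term is at most $c_\ell^{-2}$. □

## 3 MOMENT ESTIMATORS WITH OPTIMAL BUDGET

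This section proves Theorem 1(ii) with three estimators. Local-GMM uses small clusters, spread-GMM uses sparse samples from large cubes, and sequential-GMM handles dimension six.

### 3.1 Reduction to Independent Patches

Each procedure works in at most $(\xi/\epsilon)^{C_1}$ cubes of side at most $(\xi/\epsilon)^{C_1}$, which we call *patches*. Place them at distance at least $\Gamma=(\xi/\epsilon)^{C_2}$ from each other and from the complement of $\mathscr X$. This is possible under the assumption of Theorem 1(ii).

By the exponential martingale of the walk, the killed walk travels a distance $\Gamma$ with probability $O(e^{-\Gamma/(C\xi)})$. Thus the covariance matrix of $\mathbb Y$ on the patches differs entrywise by $O(\xi^2e^{-\Gamma/(C\xi)})$ from that of independent copies of the stationary field $\mathrm N(\beta\mathbf 1,G)$. Both matrices have eigenvalues at least $1/(1+4dA)$. For large $C_2$, Pinsker's inequality bounds the total variation distance between the two laws by $0.01$.

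We may therefore assume that the patches carry independent stationary fields. In each case below, the remaining failure probabilities sum to less than $0.1$.

### 3.2 Local-GMM Estimator

Let $W(x)=\mathbb Y(x+\mathbf e_1)-\mathbb Y(x)$ and $V=(W(0),\Delta_1W(0),\dots,\Delta_dW(0))^\top$. This vector involves at most $4d+2$ sites and has mean zero. Put $a_\ell(\omega)=2-2\cos\omega_\ell$ and $a=(1,a_1,\dots,a_d)^\top$. Integrating against the uniform distribution on $[-\pi,\pi]^d$, we have

$$H=\mathrm E[VV^\top]=\int aa^\top\frac{a_1}{a^\top\psi}\,d\omega,\qquad H\psi=\int a\,a_1\,d\omega=(2,6,4,\dots,4)^\top.\tag{10}$$

In each of $k$ patches, compute two versions $V'$ and $V''$ of $V$ from independent replications. Let $\widehat H$ be the average of $V'V''^\top$. The local-GMM estimator $\tilde\psi=(\tilde\kappa,\tilde c)$ solves the linear system in (10) with $\widehat H$ in place of $H$, and is then projected onto $\Psi(\xi)$. If $\widehat H$ is singular, it is any point of $\Psi(\xi)$.

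**Lemma 2.** *With probability at least $0.99$, $|\tilde\psi-\psi|\lesssim k^{-1/2}$.*

*Proof.* We have $a_1/(1+4dA)\le a_1/(a^\top\psi)\le A$, and the coordinates of $a$ are linearly independent functions. So $H$ and $H^{-1}$ are bounded uniformly in $\psi$. Given the field, $V'$ and $V''$ are independent with mean $V$. Hence $V'V''^\top$ has mean $H$ and bounded second moments. Chebyshev's inequality gives $\|\widehat H-H\|\lesssim k^{-1/2}$ with probability $0.99$, which proves the claim for large $k$. For bounded $k$ it holds because $\Psi(\xi)$ is bounded. □

Taking $k\asymp\xi^4/\epsilon^2$ proves Theorem 1(ii) for $d\ge7$, and for fixed designs when $d=6$.

### 3.3 Spread-GMM Estimator

Let $U_L(\kappa,c)$ be the variance of the average of $\mathbb Y$ over a cube of side $L$, so that $U_1=G(0)$. Take one such cube in each of two patches. Simulate $M$ independent uniformly chosen sites in each, and let $T$ be the difference of the two sample means. Repeat the sampling in the same two cubes to obtain $T'$. Let $\widehat U_L$ be the average of $TT'/2$ over $k$ pairs of patches. This takes $4Mk$ simulations.

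Given the field, $T$ and $T'$ are independent, and their mean is the difference of the two cube averages. So $\widehat U_L$ is unbiased. The conditional variance of $T$ is at most $1/M$ times the sum of the two cube averages of $(\mathbb Y-\beta)^2+A$. Since $\mathbb Y$ is Gaussian and $G(0)\gtrsim1$,

$$\mathrm E(\widehat U_L-U_L)^2\lesssim\frac1k\Big(U_L+\frac{G(0)}M\Big)^2.\tag{11}$$

Let $\pi_L(t)$ be the average of $p_t(x-y)$ over $x,y$ in the cube. Then

$$U_L=\int_0^\infty e^{-\kappa t}\pi_L(t)\,dt,\qquad\pi_L(t)\asymp(L^2+t)^{-d/2}.\tag{12}$$

Indeed, $\pi_L(t)\le\min\{L^{-d},p_t(0)\}$. The lower bound follows from (4) for $t\ge L^2$, and extends to smaller $t$ because the Fourier formula shows that $\pi_L$ is decreasing. The Fourier formula also shows that relative errors at most $\gamma\le1/2$ in $c$ change $U_L$ by a relative amount $O(\gamma)$.

Let $\gamma$ be a small constant multiple of $\epsilon$. By Lemma 2, $O(\gamma^{-2})$ simulations give $\tilde c$ with relative errors at most $\gamma$. When one value of $L$ is used, the spread-GMM estimator $\widehat\kappa$ minimizes $|\widehat U_L-U_L(\cdot,\tilde c)|$ over the admissible masses. It then satisfies

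$$|U_L(\widehat\kappa,\tilde c)-U_L(\kappa,\tilde c)|\le2|\widehat U_L-U_L(\kappa,\tilde c)|.$$

*Dimension one.* Take $L=M=1$ and $k\asymp\gamma^{-2}$. By (11), $\widehat U_1$ has relative error at most $\gamma$ with probability $0.99$. Since $U_1=(\kappa^2+4\kappa c_1)^{-1/2}$, we have $|\partial\log U_1/\partial\log\kappa|\ge1/2$. So $\widehat\kappa$ has relative error $O(\gamma)$.

*Dimensions three to five.* Here $U_L\lesssim L^{2-d}$. Use every power of two $L\le\xi$, with $M=L^{d-2}$ and $k=\lceil C\gamma^{-2}(\xi/L)^{1/2}\rceil$. The total cost is $O(\gamma^{-2}\xi^{d-2})$. By (11) and a union bound, with probability $0.99$ we have $|\widehat U_L-U_L|\le\gamma L^{2-d}$ for all these $L$.

Let $\widehat\kappa\in[\xi^{-2},1]$ minimize $\max_LL^{d-2}|\widehat U_L-U_L(\cdot,\tilde c)|$. Then $|U_L(\widehat\kappa,\tilde c)-U_L(\kappa,\tilde c)|\lesssim\gamma L^{2-d}$ for every $L$ used. One of them satisfies $1/4<L^2\max\{\kappa,\widehat\kappa\}\le1$. For this $L$, the range $L^2\le t\le2L^2$ in (12) shows that the same difference is $\gtrsim|\widehat\kappa-\kappa|L^{4-d}$. Thus $|\widehat\kappa-\kappa|\lesssim\gamma\max\{\kappa,\widehat\kappa\}$, as required.

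*Dimension two.* When $\kappa L^2\le1$, (12) gives

$$U_L\lesssim1+\log\frac1{\kappa L^2},\qquad-\frac{\partial U_L}{\partial\log\kappa}\asymp1.\tag{13}$$

For a fixed design, take $L=M=1$ and use $k\asymp\gamma^{-2}\log^2\xi$ both here and in Lemma 2. Then $|\widehat U_1-U_1(\kappa,\tilde c)|\lesssim\gamma$ with probability $0.98$, and (13) gives $|\log(\widehat\kappa/\kappa)|\lesssim\gamma$.

For a sequential design, keep an interval $[\alpha,\alpha+h]$ that contains $\log(1/\kappa)$, starting from $[0,2\log\xi]$. In each round use fresh patches with $L=\lfloor e^{\alpha/2}\rfloor$ and $M=\lceil\log\xi/(1+h)\rceil$, and restrict $\log(1/\widehat\kappa)$ to the interval. Then $U_L+G(0)/M\lesssim1+h$. By (11) and (13), for any $\gamma'\ge\gamma$,

$$|\log(\widehat\kappa/\kappa)|\lesssim(1+h)\gamma'\quad\text{with probability }1-O\big(1/(k\gamma'^2)\big).$$

While $h>1$, let $\gamma'$ be a constant small enough that this error is at most $h/4$, take $k=\lceil C\sqrt h\rceil$, and halve the interval. The values of $h$ form a geometric sequence. The failure probabilities therefore sum to at most $0.01$ for large $C$, and the costs sum to $O\big(\sum_h\sqrt h\,(1+h^{-1}\log\xi)\big)=O(\log\xi)$. Once $h\le1$, a last round with $\gamma'=\gamma$ and $k\asymp\gamma^{-2}$ gives relative error $O(\gamma)$ at cost $O(\gamma^{-2}\log\xi)$.

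### 3.4 Sequential-GMM Estimator

It remains to save a factor $\log\xi$ when $d=6$. We place new sites near groups of earlier sites whose outputs were unexpectedly high, and we do so at about $\log\xi$ scales. The effects of $\kappa$ at the different scales then have the same sign on average, so they add up.

The construction uses integer constants $\Lambda,r,R,w,D_0\ge2$, chosen in this order and depending only on $A$. Until they are fixed, the constants in $\lesssim$ do not depend on them. We may assume that $\xi$ exceeds a large constant chosen afterwards, since otherwise local-GMM suffices.

*Pilot estimate.* Let $N=\lceil C_*\xi^4/(\epsilon^2\log\xi)\rceil$, where $C_*\ge1$ is chosen last. Apply Lemma 2 with $k=N$, and let $\tilde\beta$ be the mean of $N$ outputs from separate patches. With probability $0.98$,

$$|\tilde\psi-\psi|+|\tilde\beta-\beta|\le\eta,\qquad\eta\asymp N^{-1/2}\lesssim\epsilon\xi^{-2}\sqrt{\log\xi}.$$

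We condition on a pilot with this property. The estimate $\tilde c$ is accurate enough, and so is $\tilde\kappa$ if $\tilde\kappa\ge1/\xi$. We continue only if $\tilde\kappa<1/\xi$, in which case $\kappa\le2/\xi$.

*Moment function.* Suppose distinct sites $x_1,\dots,x_M$ are visited in one patch, where $M\le\xi^{1/4}$. Let $\tilde\lambda_{ts}$ be the kriging weights under $\tilde\psi$. At step $t$, let $\bar Y_t$ be the mean of $r$ replications at $x_t$. Then select one earlier site $x_s$ with probability $\tilde\lambda_{ts}$, or none with the remaining probability. Simulate the selected site afresh to get $Y_t^*$, and put

$$\Xi_t=(\bar Y_t-\tilde\beta)-(Y_t^*-\tilde\beta)\mathbf 1\{\text{a site is selected}\}.$$

Replacing a weighted sum by one randomly selected and independently replicated term is the device behind the slim-GMM of Song and Dong (2018). Here it keeps the errors that have steered the design out of the conditional mean of $\Xi_t$, which is

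$$B_t=\mathrm E[\Xi_t|\mathscr F_{t-1}]=\sum_{s<t}(\lambda_{ts}-\tilde\lambda_{ts})(\mathbb Y(x_s)-\beta)+(\beta-\tilde\beta)\Big(1-\sum_{s<t}\tilde\lambda_{ts}\Big).\tag{14}$$

By the Fourier formula, the first derivatives of $G(x)$ in $\psi$ are $O(G^2(0))=O(1)$ and the second derivatives are $O(G^3(0))=O(\log\xi)$. The covariance matrix of any set of distinct sites has a bounded inverse. Differentiating the kriging equations for $\lambda_t=(\lambda_{ts})_s$ therefore gives, throughout $\Psi(\xi)$,

$$\|\partial_\psi\lambda_t\|\lesssim M,\qquad\|\partial_\psi^2\lambda_t\|\lesssim M^2\log\xi.\tag{15}$$

*Sampling scheme.* Let $w\ge4\Lambda R$ be even, and put $q=w^4/2$ and $b=wq$, so that $2q^5=b^4$. Let $J$ be the largest integer with $b^{4J}\le\xi^{1/4}$. Define

$$D=\lceil D_0J^{1/4}\rceil,\qquad L_j=Db^j,\qquad M_j=b^{4j},\qquad M=M_J.$$

For large $\xi$ we have $L_J\le\xi^{1/2}$. A *block of level $0$* anchored at $o$ visits the site $o$. A *block of level $j$* anchored at $o$ runs the following pair of blocks for each $z\in\{0,\dots,q-1\}^5\times\{0\}$, in a fixed order.

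1. The *scout* is a block of level $j-1$ anchored at $o_z=o+wL_{j-1}z$.
2. The *follower* is a block of level $j-1$ anchored at $o_z+\rho L_{j-1}\mathbf e_6$. Here $\rho=R$ if the sum of $\Xi_t$ over the scout is positive, and $\rho=\Lambda R$ otherwise.

By induction, a block of level $j$ has $M_j$ distinct sites, all in $o+[0,L_j)^6$. Each patch carries one block of level $J$, and the weights in $\Xi_t$ refer to all earlier sites of that patch. The next lemma states the gain from this scheme.

**Lemma 3.** *The constants can be chosen so that $u_t=-\partial m_t/\partial\kappa$ satisfies $M^{-1}\sum_{t\le M}\mathrm E[u_t]\gtrsim\sqrt{\log\xi}$.*

*Proof.* We use two standard facts. First, a sum $\sum_i\alpha_iZ_i$ with predictable coefficients and $\sum_i\alpha_i^2\le\sigma^2$ is sub-Gaussian with parameter $\sigma$. Second, suppose a process on a cube of side $L$ in $\mathbb Z^6$ has sub-Gaussian increments with parameter $\sigma|x-y|$. Then its oscillation over the cube has mean $O(\sigma L)$, by Dudley's inequality (Vershynin 2018, Section 8.1).

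*Step 1: the sites interact weakly.* For $s\ne t$, let $j$ be the lowest level at which $s$ and $t$ belong to one block. It depends only on the indices, and $|x_s-x_t|\ge L_{j-1}$. By (6) and (8), both $\lambda_{ts}$ and $\tilde\lambda_{ts}$ are at most the nonrandom number $\bar\lambda_{ts}=\bar\lambda_{st}=CL_{j-1}^{-4}$. Moreover,

$$\sum_{s\ne t}\bar\lambda_{ts}\le C\sum_{j=1}^JM_jL_{j-1}^{-4}\le\delta:=Cb^4/D_0^4.\tag{16}$$

Take $D_0$ large enough that $\delta\le1/2$. Since $v_t=G(0)-\sum_s\lambda_{ts}G(x_t-x_s)$, we get $(1-\delta)G(0)\le v_t\le G(0)$. Induction in (7) with Minkowski's inequality gives $\mathrm E(\mathbb Y(x_t)-\beta)^2\le4G(0)$. By (14) and (15), it follows that $\mathrm E[B_t^2]\lesssim\eta^2M^3$.

Also, $\sum_tK(x-x_t)^2\lesssim1$ for every $x$. Indeed, if $x_s$ is the visited site nearest to $x$, then $|x-x_t|\ge|x_s-x_t|/2$, and (6) and (16) apply.

*Step 2: the leading part of $u_t$.* Put $V_t(x)=\sum_{i\le t}K(x-x_i)Z_i$ and $\Phi_t=G\mu_t$. Since $g_t=G(\cdot-x_t)-\sum_s\lambda_{ts}G(\cdot-x_s)$, we obtain from (9)

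$$u_t=\Phi_{t-1}(x_t)-\sum_{s<t}\lambda_{ts}\Phi_{t-1}(x_s),\qquad\Phi_t(x)=\sum_{i\le t}\frac{Z_i}{\sqrt{v_i}}\Big(K(x-x_i)-\sum_{s<i}\lambda_{is}K(x-x_s)\Big).$$

The matrix $(\lambda_{is})$ has row and column sums at most $\delta$, so its operator norm is at most $\delta$. For fixed $x$ and $t$, therefore, $\Phi_t(x)$ is sub-Gaussian with parameter $O(1)$, and $\Phi_t(x)-G(0)^{-1/2}V_t(x)$ is sub-Gaussian with parameter $O(\delta)$. Taking maxima over the $ML_J^6$ pairs $(t,x)$ gives, for large $\xi$,

$$\mathrm E\big|u_t-G(0)^{-1/2}V_{t-1}(x_t)\big|\lesssim\delta\sqrt{\log(ML_J^6)}\le C_wD_0^{-4}\sqrt J,\tag{17}$$

where $C_w$ depends only on $A$ and $w$.

*Step 3: each decision tracks the innovations.* Consider a scout with $m$ sites. The sum $S$ of its variables $Z_i$ is $\mathrm N(0,m)$. Write $\Xi_i=\sqrt{v_i}Z_i+B_i+\zeta_i$. The $\zeta_i$ are martingale differences, and by Step 1

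$$\mathrm E[\zeta_i^2]\le\frac Ar+\sum_{s<i}\bar\lambda_{is}\big(\mathrm E(\mathbb Y(x_s)-\tilde\beta)^2+A\big)\lesssim\frac1r+\delta.$$

Let $S'=G(0)^{-1/2}\sum_i\Xi_i$, summed over the scout. Then

$$\mathrm E|S'-S|\lesssim\sqrt m\,\big(r^{-1/2}+\delta^{1/2}+\eta M^2\big).$$

For large $r$, $D_0$ and $\xi$, this gives $\mathrm E|S'-S|\le\sqrt m/10$. Since $S\mathbf 1\{S'>0\}\ge\max\{S,0\}-|S'-S|$, we conclude that

$$\mathrm E[S\mathbf 1\{\rho=R\}]\ge\sqrt{m/(2\pi)}-\sqrt m/10\ge\sqrt m/4.\tag{18}$$

*Step 4: every level contributes.* Split the sum $V_{t-1}(x_t)$ according to the lowest level $j$ at which $i$ and $t$ belong to one block. Write $L=L_{j-1}$ and $m=M_{j-1}$, so that $\sqrt m=L^2/D^2$. Let $o_z$ be the anchor of the pair that contains $t$ in its block of level $j$. There are two kinds of terms at this level.

The first kind has $i$ in an earlier pair of the same block. Let $V'(x)$ be the sum of $K(x-x_i)Z_i$ over these $i$. The anchor $o_z$ is known when the block starts, so $\mathrm E[V'(o_z)]=0$. The site $x_t$ lies in $o_z+[0,(\Lambda R+1)L)^6$, and the pair indexed by $z'$ is at distance $\gtrsim wL|z-z'|$ from this cube. Note that $|z|^{-6}$ is summable over $\mathbb Z^5\setminus\{0\}$. By (6), given the history at the start of the block, the increments of $V'$ on the cube are sub-Gaussian with parameter $O(\sqrt m\,(wL)^{-3}|x-y|)$. Hence

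$$|\mathrm E[V'(x_t)]|\lesssim\Lambda Rw^{-3}D^{-2}.$$

The second kind occurs when $t$ is in the follower, which is the case for half of all indices, and has $i$ in the corresponding scout. Let $V''(x)$ be the sum over these $i$. The two cubes of side $L$ in which the follower may lie are known when the scout starts. On the cube for a given value of $\rho$, consider $V''(x)-K(\rho L\mathbf e_6)S$. By (6), it is sub-Gaussian with parameter $O(\sqrt m\,L(RL)^{-3})$, and its increments have parameter $O(\sqrt m\,(RL)^{-3}|x-y|)$. Taking the supremum over both cubes, and using $\mathrm E[S]=0$, we get

$$\mathrm E[V''(x_t)]\ge\big(K(RL\mathbf e_6)-K(\Lambda RL\mathbf e_6)\big)\,\mathrm E[S\mathbf 1\{\rho=R\}]-CR^{-3}D^{-2}.$$

We have $\kappa(RL)^2\le\kappa L_J^2\le2$. By (6), we can fix $\Lambda$ so that the difference of the two values of $K$ is $\gtrsim(RL)^{-2}$. Using (18) and summing over the levels,

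$$\frac1M\sum_t\mathrm E[V_{t-1}(x_t)]\ge\frac J{D^2}\Big(\frac1{CR^2}-\frac C{R^3}-\frac{C\Lambda R}{w^3}\Big).$$

Choose $R$ and then $w$ so that the right side is $\gtrsim\sqrt J/(RD_0)^2$. Then choose $D_0$ so large that the error in (17), which is of order $D_0^{-4}$, removes at most half of the resulting lower bound for $M^{-1}\sum_t\mathrm E[u_t]$. The constants are now fixed and $J\asymp\log\xi$. □

*The estimator.* We finish with a one-step correction of the pilot (van der Vaart 1998, Section 5.7). Run blocks of level $J$ in $k=\lceil N/M\rceil$ fresh patches. Afterwards simulate every visited site once more, obtaining $Y_s^\circ$ at $x_s$. The total budget is $O(N)$. Let $\bar\Xi$, $\bar u$ and $\widehat u$ be the averages, over all $kM$ steps, of

$$\Xi_t,\qquad\mathrm E[u_t],\qquad-\sum_{s<t}\frac{\partial\lambda_{ts}}{\partial\kappa}(\tilde\psi)\,(Y_s^\circ-\tilde\beta),$$

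respectively. The sequential-GMM estimator is $\widehat\kappa=\tilde\kappa-\bar\Xi/\widehat u$.

Expand $\tilde\lambda_t$ around $\psi$ in (14). The linear term in $\kappa$ is $-(\kappa-\tilde\kappa)u_t$. By Lemma 1, the linear terms in $c$ have average absolute mean $O(\eta)$. By (15) and Step 1, the remainder has absolute mean $O(\eta^2M^{5/2}\log\xi)=O(\eta)$. The differences $\Xi_t-B_t$ are martingale differences with bounded variances, and the patches are independent. Therefore

$$\mathrm E[\bar\Xi]=-(\kappa-\tilde\kappa)\bar u+O(\eta),\qquad\mathrm{Var}(\bar\Xi)\lesssim\frac{M^{-1}+\eta^2M^3}k\lesssim\eta^2.$$

By (15) again, $\widehat u-\bar u$ has mean $O(\eta M^{5/2}\log\xi)$ and variance $O(M^3/k)$. Both tend to zero as $\xi\to\infty$. So with probability $0.98$ we have $|\widehat u-\bar u|\le1$ and $|\bar\Xi+(\kappa-\tilde\kappa)\bar u|\lesssim\eta$. Lemma 3 then yields

$$|\widehat\kappa-\kappa|=\frac{|\bar\Xi+(\kappa-\tilde\kappa)\widehat u|}{\widehat u}\lesssim\frac\eta{\sqrt{\log\xi}}\lesssim\frac{\epsilon\xi^{-2}}{\sqrt{C_*}}.$$

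For large $C_*$ this is at most $\epsilon\kappa$, which completes the proof of Theorem 1(ii).

## 4 OPTIMALITY OF THE BUDGETS

We now prove Theorem 1(i). It suffices to treat the case where $\beta=0$ and $c=(1,\dots,1)$ are known and there are no simulation errors. Repeated visits are then useless, and by adding sites we may assume that the procedure visits $\min\{N,|\mathscr X|\}$ distinct ones. Given its random numbers, the likelihood is the product of the normal densities in (7). The Fisher information about $\kappa$ is thus

$$I(\kappa)=\sum_t\mathrm E\Big[\frac{\dot m_t^2}{v_t}+\frac{\dot v_t^2}{2v_t^2}\Big].$$

Let $\kappa_0$ and $\kappa_1=(1+3\epsilon)\kappa_0$ lie in $[\xi^{-2},1]$. No number is within relative error $\epsilon$ of both. For an $\epsilon$-accurate procedure, the two laws of the data are therefore at total variation distance at least $1/3$. Integrating the derivative of the likelihood bounds this distance by $\frac12\int_{\kappa_0}^{\kappa_1}\sqrt{I(\kappa)}\,d\kappa$. By the Cauchy–Schwarz inequality,

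$$\int_{\kappa_0}^{(1+3\epsilon)\kappa_0}\kappa I(\kappa)\,d\kappa\gtrsim\frac1\epsilon.\tag{19}$$

### 4.1 All Designs

Lemma 1 gives

$$I(\kappa)\le\frac32N\,\frac{G^3(0)}{G(0)}.\tag{20}$$

Insert this in (19) with $\kappa_0=\xi^{-2}$ and use (5). The result is $\epsilon N/b_d(\xi)\gtrsim1/\epsilon$, which is the first claim of Theorem 1(i). It also gives the second claim unless $d=2$ or $d=6$.

### 4.2 Fixed Designs

For a fixed design, the information gathered at all scales together is limited by the capacity of the design. Let $\mathscr S\subseteq\mathscr X$ have at most $N$ sites. Let $\tau$ be the hitting time of $\mathscr S$ by the unkilled walk on $\mathbb Z^d$, and put $\phi_s(y)=\mathrm E_y[e^{-s\tau}]$. Write $G_s$ for $G$ with mass $s$.

**Lemma 4.** *The information $I_{\mathscr S}$ of the fixed design $\mathscr S$ satisfies*

$$I_{\mathscr S}(\kappa)\lesssim\int_0^\infty s^{-3}\Big(\frac s{1+s}\Big)^{d/2}e^{-\kappa/s}\|\phi_s\|_2^2\,ds.$$

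*Moreover, for every $\sigma>0$,*

$$\int_0^\infty\min\{1,\sigma^2/s^2\}\,\|\phi_s\|_2^2\,ds\le\frac{2N}{G_\sigma(0)}.\tag{21}$$

*Proof.* Let $\Sigma=\mathbf Q_{\mathscr X}^{-1}$ and $P=\Sigma_{\mathscr X\mathscr S}\Sigma_{\mathscr S\mathscr S}^{-1}\Sigma_{\mathscr S\mathscr X}$. Since $\partial\Sigma/\partial\kappa=-\Sigma^2$,

$$I_{\mathscr S}(\kappa)=\tfrac12\mathrm{tr}\big[\big(\Sigma_{\mathscr S\mathscr S}^{-1}(\Sigma^2)_{\mathscr S\mathscr S}\big)^2\big]=\tfrac12\sum_{y,y'}P(y,y')^2.$$

The matrix $P$ is the covariance minus the conditional covariance given $\mathbb Y(\mathscr S)$. In the random walk representation it collects the paths that visit $\mathscr S$. Dropping the requirement that they stay in $\mathscr X$ gives

$$0\le P(y,y')\le\int_0^\infty e^{-\kappa t}r_t(y,y')\,dt,\qquad r_t(y,y')=\Pr\nolimits_y\{X_t=y',\ \tau\le t\}.$$

The matrix $r_t$ is symmetric with row sums $h_t(y)=\Pr_y\{\tau\le t\}$. A path counted by $r_u$ visits $\mathscr S$ in its first or its second half. By the Markov property and time reversal,

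$$r_u(y,y')\le p_{u/2}(0)\big(h_u(y)+h_u(y')\big).$$

For $t\le u$ it follows that $\sum_{y,y'}r_t(y,y')r_u(y,y')\le2p_{u/2}(0)\|h_u\|_2^2$. Also $h_u\le e\,\phi_{1/u}$. Hence

$$I_{\mathscr S}(\kappa)\lesssim\int_0^\infty ue^{-\kappa u}(1+u)^{-d/2}\|\phi_{1/u}\|_2^2\,du,$$

and the substitution $s=1/u$ gives the first claim.

For the second, let $\mathbf Q_s=G_s^{-1}$ and $\mathrm{cap}(s)=\min\{\langle f,\mathbf Q_sf\rangle:f=1\text{ on }\mathscr S\}$. The minimum is attained at $\phi_s$. As a minimum of affine functions of $s$, the capacity is concave, with derivative $\|\phi_s\|_2^2$ almost everywhere.

The function $\nu=\mathbf Q_s\phi_s$ is nonnegative, is supported on $\mathscr S$, and sums to $\mathrm{cap}(s)$. Since $G_s\nu=1$ on $\mathscr S$, each value of $\nu$ is at most $1/G_s(0)$. Thus

$$\int_0^\sigma\|\phi_s\|_2^2\,ds\le\mathrm{cap}(\sigma)\le N/G_\sigma(0).$$

Because $\|\phi_s\|_2$ is decreasing, the part of (21) over $s>\sigma$ is at most $\sigma\|\phi_\sigma\|_2^2$, which obeys the same bound. □

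For a randomized fixed design, $I$ is an average of the functions $I_{\mathscr S}$, so the following bounds apply to it as well.

When $d=6$, the weight in the first bound of Lemma 4 is at most $(1+s)^{-3}$. Then (21) with $\sigma=1$ gives $I(\kappa)\lesssim N$. By (19) with $\kappa_0=\xi^{-2}$, we get $N\gtrsim\xi^4/\epsilon^2$.

When $d=2$, the weight is at most $s^{-2}e^{-\kappa/s}$, and

$$\int_0^{1/\xi}\kappa s^{-2}e^{-\kappa/s}\,d\kappa\le\min\{1,(\xi s)^{-2}\}.$$

So (21) with $\sigma=1/\xi$ gives $\int_0^{1/\xi}\kappa I(\kappa)\,d\kappa\lesssim N/\log\xi$. On the other hand, $[\xi^{-2},\xi^{-1}]$ contains $\gtrsim\epsilon^{-1}\log\xi$ nonoverlapping intervals to which (19) applies. Hence $N\gtrsim\epsilon^{-2}\log^2\xi$. This completes the proof of Theorem 1. □

## 5 LARGE SOLUTION SPACES AND CLUSTER DESIGNS

None of the estimators in Section 3 forms a matrix indexed by $\mathscr X$. For given $\xi$ and $\epsilon$, their computation does not depend on $n$. If the correlation length may be as large as the side of the solution space, however, the budget itself must grow with $n$.

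**Corollary 1.** *Let $\mathscr X=\{1,\dots,L\}^d$ with $L\ge2$ and $n=L^d$, and let $\epsilon\le1/(4+4d\pi^2)$. Suppose a procedure returns a matrix satisfying (2) with probability at least $2/3$, for every $\psi\in\Psi(L)$, every $\beta$ and all admissible errors. Then its budget satisfies*

$$\epsilon^2N\gtrsim\begin{cases}\log n,&d=2,\\n^{1-2/d},&d=3,4,5,\\n^{2/3}/\log n,&d=6,\\n^{4/d},&d\ge7.\end{cases}$$

*Proof.* For $c=(1,\dots,1)$, the smallest eigenvalue of $\mathbf Q_{\mathscr X}$ is $\kappa+2d(1-\cos(\pi/(L+1)))$, which is at most $(1+d\pi^2)\kappa$. By (2), the smallest eigenvalue of the returned matrix determines $\kappa$ to relative error $(1+d\pi^2)\epsilon\le1/4$. Section 4.1 used only such an estimate of $\kappa$, so $N\gtrsim b_d(L)/\epsilon^2$. □

We can also evaluate designs made of clusters of bounded size, such as those of full-GMM and slim-GMM, when the clusters lie in separate patches. Let $d\ge3$. By the trace formula in the proof of Lemma 4, an independent cluster carries information $O(G^2(0)^2)$ about $\kappa$. By (19), any estimator based on such clusters needs a budget of order at least $\epsilon^{-2}$ times

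$$\xi^2\quad(d=3),\qquad\xi^4/\log^2\xi\quad(d=4),\qquad\xi^4\quad(d\ge5).$$

Separated clusters thus lose a power of $\xi$ in dimensions three to five, and a factor $\log\xi$ in dimension six. From dimension seven on, local-GMM shows that they are optimal up to a constant.

Finally, (20) shows when the mass is irrelevant to a search. Doubling the true mass from $\xi^{-2}$ to $2\xi^{-2}$ changes the law of the trajectory of any algorithm with budget $N$ by $O(\sqrt{N/b_d(\xi)})$ in total variation. A search with budget much smaller than $b_d(\xi)$ therefore behaves almost identically on the two fields.

## 6 CONCLUSION

We determined the order of the budget needed to learn the mass and edge weights of a nearest-neighbor GMRF to relative accuracy. The result holds in every fixed dimension, for edge weights bounded above and below, independent errors of bounded variance, and a sufficiently large solution space. The triangle diagram governs the answer, and sequential sampling improves its order exactly in dimensions two and six.

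We have not tracked the dependence of the constants on $d$ and $A$, nor optimized the size of the cube required in Theorem 1(ii). The constants in Section 3.4 are very large, so that construction establishes the optimal order without being a practical design.
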